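# Global convergence of primal–dual proximal splitting for generalized conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized primal–dual proximal splitting method of Clason, Mazurenko, and Valkonen treats a non-convex functional by writing it as a supremum of smooth functions. Their analysis is local and does not cover the unregularized $\ell^0$ functional that motivates the method. We prove two global convergence theorems. The first concerns semialgebraic problems with a compact primal domain and a coupling that is concave in the dual variable. With a slowly vanishing Huber parameter, the primal iterates have finite length from every starting point, and their limit is asymptotically critical. The dual iterates may be unbounded and the objective may be discontinuous; every bounded lower semicontinuous semialgebraic function can be treated in this way. The second theorem concerns the $\ell^0$ functional composed with an arbitrary linear operator, which includes the anisotropic Potts model. Here no regularization is needed: the original accelerated method converges from every starting point to a strict local minimizer.

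## 1 Introduction

Let $G$ and $F^*$ be proper, convex, and lower semicontinuous on $\mathbb R^n$ and $\mathbb R^m$, and let $K$ be smooth. We consider the problem

$$\min_x\max_y\ G(x)+K(x,y)-F^*(y).\tag{1.1}$$

Its primal objective is $J:=G+F$, where

$$F(x):=\sup_y\ K(x,y)-F^*(y)$$

is the *generalized conjugate* of $F^*$. Clason, Mazurenko, and Valkonen [9] observed that even discontinuous functionals arise in this way. With $\rho(t):=2t-t^2$, the function $|t|_0$, which is $0$ at the origin and $1$ elsewhere, equals $\sup_s\rho(st)$. They proposed the following extension of the Chambolle–Pock method [7] and applied it to the Huber regularization $F^*_\gamma:=F^*+\frac\gamma2\|\cdot\|^2$ with a fixed $\gamma$. We let $\gamma$ depend on the iteration.

> **Algorithm 1.1 (GPDPS).** For step lengths $\tau_i,\sigma>0$, over-relaxation $\omega\in[0,1]$, and Huber parameters $\gamma_i\ge0$, repeat
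> $$\begin{aligned}x^{i+1}&:=\operatorname{prox}_{\tau_iG}\big(x^i-\tau_iK_x(x^i,y^i)\big),\\ \bar x^{i+1}&:=x^{i+1}+\omega(x^{i+1}-x^i),\\ y^{i+1}&:=\operatorname{prox}_{\sigma F^*_{\gamma_i}}\big(y^i+\sigma K_y(\bar x^{i+1},y^i)\big).\end{aligned}$$

Convergence is proved in [9] for starting points near a critical point at which a three-point condition holds. For the Potts model this requires $\gamma$ to be large enough, and the neighborhood is unknown. Yet the experiments in [9, Section 7.2] converge with a small $\gamma$ from a natural starting point. It is therefore natural to ask whether generalized conjugation gives a convergent method for the original problem, from any starting point. We prove that it does, in two forms.

(i) *General couplings* (Theorem 5.3). Suppose the data are semialgebraic, $\operatorname{dom}G$ is compact, and $K$ is concave in $y$, as made precise in Assumption 3.1. Take a constant $\sigma$, $\tau_i=\tau/\sqrt i$, and $\gamma_i=\exp(-\sqrt{\log i})$. Then $\sum_i\|x^{i+1}-x^i\|<\infty$, and the limit is asymptotically critical. No saddle point, growth condition, constraint qualification, dual bound, or continuity of $F$ is assumed.

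(ii) *The $\ell^0$ functional* (Theorem 7.1). For $F=\|A\,\cdot\|_0$ with an arbitrary matrix $A$ and a smooth strongly convex $G$, one can take $\gamma_i\equiv0$. With the accelerated step length rule of [9, Theorem 6.3], the primal iterates converge to a strict local minimizer.

The difficulty in (i) is that the regularized objectives need not converge uniformly. Moreover, a drift in function values enters the length of the trajectory through its square root, so summability of the drift would not suffice. We show that near a critical level the drift is bounded by the *slope*, with a factor that is integrable in $\gamma$ (Lemma 4.3). The proof of (ii) instead uses a conservation law that comes from the invariance of $\rho(st)$ under $(s,t)\mapsto(s/\lambda,\lambda t)$.

**Related literature.** For non-convex–concave problems with a bounded dual domain, bounds on the number of steps needed to visit an approximately stationary point are given in [18, 19, 24]. A vanishing quadratic term in the dual step is used in [19, 24], and continuation for discontinuous penalties goes back to graduated non-convexity [4]. Convergence of the iterates is known in the strongly concave case [8, 10], by the Kurdyka–Łojasiewicz technique [2, 6].

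That technique also covers discontinuous objectives, but only if the proximal map of the whole non-smooth term is available [2] or the linear operator inside it is surjective [17]. The first requirement amounts to solving the Potts problem, and the second fails for the discrete gradient of an image.

For variable smoothing of a convex function of a linear map, Tao gives examples of non-convergence [22] and convergence results based on a lifted Kurdyka–Łojasiewicz property [23]. Schechtman [21] studies cluster points of definable smoothing methods. Other recent non-convex primal–dual results rely on locally bounded subgradients [1] or on the existence of a saddle point [3]. To our knowledge, none of the available results gives convergence of the iterates for (1.1) with a merely concave coupling and a discontinuous $F$.

For a fixed $\gamma$, Lemma 4.3 is a form of the $w_f$ condition of Kurdyka and Parusiński [16]. Our proof of its integrability uses lengths of definable curves in the spirit of [11]. Following projections of the iterates onto strata, as we do in Section 7, is an idea used in [12] for subgradient methods.

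**Organization.** Section 2 lists the examples, and Section 3 fixes the assumptions. Section 4 studies the regularized problems, and Section 5 proves the general theorem. Section 6 identifies the limits in the examples. Section 7, which can be read independently, treats the unregularized $\ell^0$ functional.

## 2 Applications

### 2.1 Potts models and counting functionals

Let $F(x)$ be the number of violated conditions in a finite list of equations $A_kx=b_k$ and scalar inequalities $\langle a_l,x\rangle\le\beta_l$. As in [9, Section 2.2], this is the generalized conjugate for

$$K(x,(y,s))=\sum_k\rho(\langle A_kx-b_k,y_k\rangle)+\sum_l\rho\big((\langle a_l,x\rangle-\beta_l)s_l\big),\qquad F^*=\delta_{\{s\ge0\}}.\tag{2.1}$$

It includes the isotropic and anisotropic Potts models, group sparsity, and the $0$–$1$ loss. Huber regularization replaces each term of $F$ by $2t^2/(2t^2+\gamma)$, where $t=\|A_kx-b_k\|$ or $t=(\langle a_l,x\rangle-\beta_l)_+$.

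### 2.2 Nash equilibrium problems

Let the players have $C^2$ semialgebraic costs $\phi_k$, each convex in the player's own variable. Let $\mathcal X$ be the product of their compact convex semialgebraic strategy sets. We take $G=F^*=\delta_{\mathcal X}$ and the Nikaido–Isoda function $K(x,y)=\sum_k(\phi_k(x)-\phi_k(y_k,x_{-k}))$. Best responses need not be unique.

### 2.3 Arbitrary lower semicontinuous functions

Let $F$ be semialgebraic, lower semicontinuous, and bounded on a closed ball $\mathcal B$ whose interior contains $\operatorname{dom}G$. The classical quadratic conjugation [20, Section 11.L] uses $y=(p,t)\in\mathbb R^{n+1}$ and

$$K(x,y)=\langle p,x\rangle-\tfrac t2\|x\|^2,\qquad F^*(y)=\max_{c\in\mathcal B}\ K(c,y)-F(c).\tag{2.2}$$

For $x\in\mathcal B$ we have $K(x,y)-F^*(y)\le F(x)$. For $p=tx$ the left-hand side equals $\min_{c\in\mathcal B}F(c)+\frac t2\|c-x\|^2$, which tends to $F(x)$ as $t\to\infty$. So (2.2) represents $F$ on $\mathcal B$. In practice one would apply it termwise to a sum of functions of few variables.

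## 3 Notation and assumptions

We write $u=(x,y)$, $\mathcal X:=\operatorname{dom}G$, and $\mathcal Y:=\operatorname{dom}F^*$. The critical points of (1.1) are the zeros of

$$H(u):=\big(\partial G(x)+K_x(x,y),\ \partial F^*(y)-K_y(x,y)\big).$$

The following assumption is in force in Sections 4–6.

**Assumption 3.1.**

(i) The set $\mathcal X$ is compact, and $G$ is Lipschitz on $\mathcal X$.

(ii) $K\in C^2(\mathbb R^n\times\mathbb R^m)$. There are $L>0$ and a bounded open convex set $\mathcal O\supset\{2x-x':x,x'\in\mathcal X\}$ such that $-LI\le K_{yy}\le0$ on $\mathcal O\times\mathcal Y$.

(iii) The functions $G$, $K$, and $F^*$ are semialgebraic.

The pairs $(K,F^*)$ of Section 2 satisfy (ii) and (iii).

Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. We use this without comment, together with the following standard facts [5, 13].

- **(S1)** A semialgebraic function of $\gamma>0$ is given near $0$ by a convergent Puiseux series. Hence it and its derivatives are bounded by powers of $1/\gamma$, and if it is positive, it is bounded below by a power of $\gamma$. A continuous semialgebraic function on $\mathbb R^k$ grows at most polynomially.
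- **(S2)** A semialgebraic set has finitely many connected components, each connected by semialgebraic paths. A semialgebraic set-valued map has a semialgebraic selection.
- **(S3)** In a semialgebraic family of functions of one variable, each member is $C^1$ and monotone on the intervals of a finite partition, whose size is bounded over the family. Thus $\int\|x'(t)\|\,dt$ is bounded over any semialgebraic family of curves in a bounded set.

We also use the Łojasiewicz inequality [6, Theorem 3.1].

- **(S4)** Let $f$ be semialgebraic and continuous on its closed domain, and let $\bar x$ be a critical point. Then there is $\theta<1$ such that $|f-f(\bar x)|^\theta\le C\operatorname{dist}(0,\partial f)$ near $\bar x$.

## 4 Łojasiewicz inequalities for the regularized problems

For $\gamma\in(0,1]$ and $x\in\mathcal O$, set

$$F_\gamma(x):=\max_y\ K(x,y)-F^*_\gamma(y),\qquad J_\gamma:=G+F_\gamma.$$

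By strong concavity the maximizer $y_\gamma(x)$ exists and is unique. As $\gamma\downarrow0$, we have $F_\gamma\uparrow F$ pointwise.

**Lemma 4.1.** *Let $\sigma\le1/L$, let $\gamma_i\in(0,1]$ be non-increasing, and start Algorithm 1.1 at $(x^\circ,y^\circ)\in\mathcal X\times\mathcal Y$. There are a constant $C$ and an exponent $\nu$, the latter depending only on $K$, such that:*

*(i) The map $T_{x,\gamma}(y):=\operatorname{prox}_{\sigma F^*_\gamma}(y+\sigma K_y(x,y))$ contracts $\mathcal Y$ by the factor $(1+\sigma\gamma)^{-1}$ and has the fixed point $y_\gamma(x)$.*

*(ii) $\|y_\gamma(x)\|\le C/\gamma$ and $\|y^i\|\le C/\gamma_i$.*

*(iii) The map $(x,\gamma)\mapsto F_\gamma(x)$ is $C^1$, with*
$$\nabla F_\gamma(x)=K_x(x,y_\gamma(x)),\qquad\partial_\gamma F_\gamma(x)=-\tfrac12\|y_\gamma(x)\|^2.$$
*These derivatives and $y_\gamma(x)$ are $C\gamma^{-\nu}$-Lipschitz on $\mathcal O\times[\gamma/2,\gamma]$.*

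*Proof.* The map $y\mapsto y+\sigma K_y(x,y)$ is non-expansive on $\mathcal Y$ by Assumption 3.1 (ii), and $F^*_\gamma$ is $\gamma$-strongly convex. This gives (i).

By continuity, $\|T_{x,\gamma}(y^\circ)-y^\circ\|\le C_0$ uniformly in $x\in\mathcal O$ and $\gamma\in[0,1]$. So $T_{x,\gamma}$ preserves the part of $\mathcal Y$ in any ball around $y^\circ$ of radius at least $C_0(1+1/(\sigma\gamma))$. This gives (ii).

With $y'=y_{\gamma'}(x')$, strong monotonicity of $\partial F^*_\gamma-K_y(x,\cdot)$ yields

$$\gamma\|y_\gamma(x)-y'\|\le\|K_y(x,y')-K_y(x',y')\|+|\gamma-\gamma'|\,\|y'\|.$$

The second derivatives of $K$ grow at most polynomially by (S1). So (iii) follows from (ii) and Danskin's theorem. ∎

For $x\in\mathcal X$ define the *slope*

$$g(x,\gamma):=\operatorname{dist}\big(0,\partial G(x)+\nabla F_\gamma(x)\big).$$

It is finite, semialgebraic, and lower semicontinuous in $x$. If a curve $x(\cdot)$ in $\mathcal X$ and the function $G\circ x$ are differentiable at $t$, then

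$$(G\circ x)'(t)=\langle w,x'(t)\rangle\qquad\text{for all }w\in\partial G(x(t)),\tag{4.1}$$

because $t$ minimizes $G(x(\cdot))-\langle w,x(\cdot)\rangle$.

**Lemma 4.2.** *For small $\gamma$, the critical values of $J_\gamma$ are given by finitely many analytic semialgebraic functions $v_1(\gamma)<\dots<v_p(\gamma)$, with $v_1(\gamma)=\min J_\gamma$. There are $\theta\in[\frac12,1)$ and $\nu$ such that, for small $\gamma$,*

$$\min_j|J_\gamma(x)-v_j(\gamma)|^\theta\le\gamma^{-\nu}g(x,\gamma)\qquad(x\in\mathcal X).\tag{4.2}$$

*Proof.* By (4.1) and (S2), $J_\gamma$ is constant on each of the finitely many components of its critical set. The critical values thus form a semialgebraic set with finite fibers over $\gamma$. Near $\gamma=0$, such a set is a finite union of disjoint analytic graphs.

Let $e(x,\gamma):=\min_j|J_\gamma(x)-v_j(\gamma)|$, and for $s>0$ let

$$m_\gamma(s):=\min\big\{1,\ \inf\{g(x,\gamma):e(x,\gamma)=s\}\big\}>0.$$

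By (S4) and compactness, the leading Puiseux exponent of $m_\gamma$ at $s=0$ is less than $1$. The graph of $m_\gamma$ lies in the zero set of a non-zero polynomial whose degree is bounded independently of $\gamma$. The exponent is determined by an edge of the Newton polygon of this polynomial, so it takes only finitely many values. Choose $\theta\in[\frac12,1)$ larger than all of them.

For fixed $\gamma$ we then have $e^\theta\le g$ where $e$ is small, and $g$ is bounded away from zero elsewhere. Hence $\sup\{e^\theta/g:g>0\}$ is a finite semialgebraic function of $\gamma$, and (S1) gives (4.2). ∎

The next lemma is the key to the convergence proof. What matters is that the factor $\gamma^{a-1}$ is integrable; an arbitrary negative power of $\gamma$ would not be enough.

**Lemma 4.3.** *There are $a\in(0,1)$ and $\nu$ such that, for small $\gamma$, every $j$, and all $x\in\mathcal X$ with $|J_\gamma(x)-v_j(\gamma)|\le\gamma^\nu$,*

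$$|\partial_\gamma F_\gamma(x)-v_j'(\gamma)|\le\gamma^{a-1}g(x,\gamma).\tag{4.3}$$

*Proof.* Fix $v=v_j$, and write $h(x,\gamma)$ for the left-hand side of (4.3). Let $R(\gamma)\in[0,\infty]$ be the infimum of all $\lambda>0$ such that $h\le\lambda g$ on $\{x:|J_\gamma(x)-v(\gamma)|\le s\}$ for some $s>0$. The function $R$ is semialgebraic.

**Step 1 ($\gamma R(\gamma)\to0$).** Suppose not. Then there is $c>0$ such that $R(\gamma)>c/\gamma$ for all small $\gamma$. So $0$ lies in the closure of

$$S_\gamma:=\{J_\gamma(x)-v(\gamma):\ x\in\mathcal X,\ h(x,\gamma)>c\,g(x,\gamma)/\gamma\}.$$

As a finite union of points and intervals, $S_\gamma$ contains $\{0\}$, or $(0,\varepsilon(\gamma))$, or $(-\varepsilon(\gamma),0)$. The same alternative holds for all $\gamma$ in some interval $(0,\gamma_*]$, with $\varepsilon$ positive and continuous there. Hence for every $\gamma'\in(0,\gamma_*)$ there is a single number $s$ that belongs to $S_\gamma$ for all $\gamma\in[\gamma',\gamma_*]$.

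By (S2), choose semialgebraically a point $x(\gamma,s)$ that witnesses $s\in S_\gamma$. For fixed $s$, differentiate $J_\gamma(x(\gamma,s))-v(\gamma)=s$ with respect to $\gamma$. By (4.1), we obtain at all but finitely many $\gamma$ that

$$c\,g/\gamma<h\le g\,\|\partial_\gamma x(\gamma,s)\|.$$

This forces $g>0$ and $\|\partial_\gamma x\|>c/\gamma$. The curve $x(\cdot,s)$ therefore has length at least $c\log(\gamma_*/\gamma')$. Since $\gamma'$ is arbitrary and $\mathcal X$ is bounded, this contradicts (S3).

**Step 2 (polynomial bounds).** By Step 1 and (S1), there is $a\in(0,1)$ such that $R(\gamma)<\gamma^{a-1}$ for small $\gamma$. The supremum of the $s\le1$ for which (4.3) holds on $\{|J_\gamma-v(\gamma)|\le s\}$ is then a positive semialgebraic function of $\gamma$. By (S1) it exceeds a power of $\gamma$. ∎

## 5 Convergence estimates

We start the iteration counter at an index $i_0\ge2$, with $u^{i_0}=(x^\circ,y^\circ)\in\mathcal X\times\mathcal Y$. For an arbitrary $\tau>0$ we take

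$$\tau_i=\frac{\tau}{\sqrt i},\qquad0<\sigma\le\frac1L,\qquad\gamma_i=e^{-\sqrt{\log i}}\quad\text{or}\quad\gamma_i=i^{-b}\ \ (0<b\le b_0).\tag{5.1}$$

Here $b_0\le1$ depends only on $G$, $K$, and $F^*$. Both choices satisfy $0\le\gamma_i-\gamma_{i+1}\le\gamma_i/i$ and $\sum_l\gamma_{2^l}^a<\infty$.

We write $\Gamma_i$ for any quantity $C\gamma_i^{-\nu}$, where $\nu$ depends only on $G$, $K$, and $F^*$, and $C$ is independent of $i$ and $i_0$. Its value may change from line to line. Only finitely many exponents occur below, and we choose $b_0$ so small that every occurrence satisfies

$$\Gamma_i=O(i^{(1-\theta)/100}).\tag{5.2}$$

For the first choice of $\gamma_i$ this holds automatically.

We measure the primal speed, the dual tracking error, and their combination by

$$s_i:=\frac{\|x^{i+1}-x^i\|}{\tau_i},\qquad d_i:=\|y^i-y_{\gamma_i}(x^i)\|,\qquad r_i^2:=s_i^2+\tau_i^{-1/4}d_i^2.$$

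We also set $w_i:=\sqrt{\tau_i}\,d_i^2$ and $W_i:=J_{\gamma_i}(x^i)+w_i$.

**Lemma 5.1.** *For all $i\ge i_0$ beyond a threshold that is independent of $i_0$,*

$$J_{\gamma_i}(x^{i+1})+w_{i+1}\le W_i-\tfrac12\tau_ir_i^2+\Gamma_ii^{-2},\tag{5.3}$$

$$g(x^{i+1},\gamma_i)\le2r_i,\qquad w_{i+1}\le\Gamma_i\big(\min\{r_i^2,i^{-1/4}\}+i^{-2}\big),\tag{5.4}$$

$$\operatorname{dist}(0,H(u^{i+1}))\le\Gamma_i(r_i+i^{-1})+\gamma_i\|y_{\gamma_i}(x^{i+1})\|.\tag{5.5}$$

*Proof.* Since $y^{i+1}=T_{\bar x^{i+1},\gamma_i}(y^i)$, Lemma 4.1 gives $d_{i+1}\le d_i/(1+\sigma\gamma_i)+\Gamma_i(\tau_is_i+i^{-1})$. By Young's inequality,

$$d_{i+1}^2\le\frac{d_i^2}{1+\sigma\gamma_i}+\Gamma_i(\tau_i^2s_i^2+i^{-2}).\tag{5.6}$$

The primal step says that

$$(x^i-x^{i+1})/\tau_i-K_x(u^i)\in\partial G(x^{i+1}),\tag{5.7}$$

and we have $\|K_x(u^i)-\nabla F_{\gamma_i}(x^i)\|\le\Gamma_id_i$. The subgradient inequality for $G$ and the Lipschitz bound for $\nabla F_{\gamma_i}$ therefore yield

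$$J_{\gamma_i}(x^{i+1})\le J_{\gamma_i}(x^i)-\big(\tfrac34-\Gamma_i\tau_i\big)\tau_is_i^2+\Gamma_i\tau_id_i^2.$$

Add $\sqrt{\tau_i}$ times (5.6). By (5.2), for large $i$ the coefficient of $\tau_is_i^2$ is at most $-\frac12$. The remaining multiple of $d_i^2$ has coefficient $\Gamma_i\tau_i-\sqrt{\tau_i}/\Gamma_i\le-\frac12\tau_i^{3/4}$. This proves (5.3).

From (5.7) we get $g(x^{i+1},\gamma_i)\le s_i+\Gamma_i(\tau_is_i+d_i)\le2r_i$. The bound on $w_{i+1}$ follows from (5.6) and $d_{i+1}\le\Gamma_i$.

Finally, $\|y^{i+1}-y^i\|$ and $\|y^{i+1}-y_{\gamma_i}(x^{i+1})\|$ are at most $\Gamma_i(r_i+i^{-1})$. So (5.5) follows from (5.7) and the inclusion

$$(y^i-y^{i+1})/\sigma+K_y(\bar x^{i+1},y^i)-\gamma_iy^{i+1}\in\partial F^*(y^{i+1}).\qquad∎$$

The values $W_i$ need not decrease. We show that they nevertheless settle on a single branch of critical values. Let $D_i^j:=W_i-v_j(\gamma_i)$.

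**Lemma 5.2.** *There is an index $j$ such that $|D_i^j|\le2i^{-1/5}$ for all sufficiently large $i$. If $J(x^\circ)<\infty$ and $i_0$ is large enough, this index satisfies $v_j(0+)\le J(x^\circ)$.*

*Proof.* Replacing $\gamma_i$ by $\gamma_{i+1}$ changes $J_\gamma(x^{i+1})$ and $v_j(\gamma)$ by at most $\Gamma_i/i$. Thus (5.3), (5.4), and (4.2) give

$$D^j_{i+1}\le D^j_i-\tfrac12\tau_ir_i^2+\Gamma_i/i,\qquad\min_j|D_{i+1}^j|\le\Gamma_i\big(r_i^{1/\theta}+i^{-1}\big).\tag{5.8}$$

Here we used $\min\{r_i^2,1\}\le r_i^{1/\theta}$. Throughout this proof, $i$ is larger than a threshold that is independent of $i_0$.

Call the index $i+1$ *free* if $|D^j_{i+1}|\ge(i+1)^{-1/5}$ for all $j$. In that case (5.8) gives $\tau_ir_i^2\ge i^{-9/10}/\Gamma_i$, and hence

$$D_{i+1}^j\le D_i^j-i^{-19/20}\qquad\text{for all }j.\tag{5.9}$$

By (S1), distinct branches are at least $1/\Gamma_i$ apart, which is much larger than $i^{-1/5}$. So $i+1$ is free as soon as $(i+1)^{-1/5}\le|D_{i+1}^j|\le2i^{-1/5}$ for one $j$.

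We claim that each of the conditions

$$\text{(a)}\quad D_i^j\le i^{-1/5},\qquad\qquad\text{(b)}\quad D_i^j\le-2i^{-1/5}$$

persists once it holds. Suppose one of them holds at $i$ and fails at $i+1$. Since $D^j$ increases by at most $\Gamma_i/i$, the index $i+1$ is free. Then (5.9) shows that the condition does hold at $i+1$, a contradiction.

For each $j$ there are thus three possibilities: (a) never holds, (b) eventually holds, or eventually $-2i^{-1/5}<D_i^j\le i^{-1/5}$. If the third occurred for no $j$, all large indices would be free. Then (5.9) would give $D_i^1\to-\infty$, whereas $D_i^1\ge0$. This proves the first claim.

As $i_0\to\infty$, we have $W_{i_0}\le J(x^\circ)+\Gamma_{i_0}i_0^{-1/4}=J(x^\circ)+o(1)$. So for large $i_0$, every branch with $v_j(0+)>J(x^\circ)$ satisfies (b) from the start. ∎

**Theorem 5.3 (global convergence).** *Suppose Assumption 3.1 and (5.1) hold. For every starting point $(x^\circ,y^\circ)\in\mathcal X\times\mathcal Y$ and every $i_0\ge2$:*

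*(i) We have $\sum_i\|x^{i+1}-x^i\|<\infty$, so $x^i$ converges to some $\hat x\in\mathcal X$. If $\gamma_i=i^{-b}$, then $\|x^i-\hat x\|=O(i^{-ab})$.*

*(ii) If $J(x^\circ)<\infty$ and $i_0$ is large enough, then $J(\hat x)\le J(x^\circ)$.*

*(iii) Along a subsequence, $g(x^{i+1},\gamma_i)\to0$. If $F$ is bounded above on $\mathcal X$, or in the situation of (ii), then along the same subsequence*
$$\operatorname{dist}(0,H(u^{i+1}))\to0\qquad\text{and}\qquad\gamma_i\|y_{\gamma_i}(x^{i+1})\|^2\to0.$$

*(iv) If $\mathcal Y$ is bounded, then $0\in H(\hat x,\hat y)$ for some $\hat y$, and $J(x)\ge J(\hat x)-C\|x-\hat x\|^2$ for all $x$.*

*Proof.* Let $j$ be given by Lemma 5.2, and write $v=v_j$ and $D_i=D_i^j$. All indices below are sufficiently large.

**Step 1 (refined descent).** By Lemma 5.2 and (5.4), $|J_{\gamma_i}(x^{i+1})-v(\gamma_i)|=O(i^{-1/5})$. By (5.2), Lemma 4.3 therefore applies at $(x^{i+1},\gamma_i)$. Taylor expansion in $\gamma$ shows that passing from $\gamma_i$ to $\gamma_{i+1}$ increases $J_\gamma(x^{i+1})-v(\gamma)$ by at most

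$$\frac{\gamma_i}{i}\,\gamma_i^{a-1}\,2r_i+\Gamma_ii^{-2}\le\tfrac14\tau_ir_i^2+C\gamma_i^{2a}i^{-3/2}.$$

Together with (5.3), this gives $D_{i+1}\le D_i-\frac14\tau_ir_i^2+C\gamma_i^{2a}i^{-3/2}$. With this constant $C$, set $q_i:=D_i+C\sum_{k\ge i}\gamma_k^{2a}k^{-3/2}$. Since $q_i\to0$, we obtain

$$0\le q_{i+1}\le q_i-\tfrac14\tau_ir_i^2,\qquad q_i\le D_i+C'\gamma_i^{2a}i^{-1/2}.\tag{5.10}$$

**Step 2 (decay on dyadic blocks).** Let $N=2^l$ and $U_l:=\sqrt N\,q_N$. The sum of the $\tau_i$ over $N\le i<2N$ is comparable to $\sqrt N$. By (5.10), some $k=k_l$ in this block satisfies

$$r_k^2\le CU_l/N.\tag{5.11}$$

The minimum in (5.8) is attained at our branch $j$, and $\gamma_k$ is comparable to $\gamma_N$. Hence

$$q_{2N}\le q_{k+1}\le\Gamma_N\big((U_l/N)^{1/(2\theta)}+N^{-1}\big)+C\gamma_N^{2a}N^{-1/2}.$$

Multiply by $\sqrt{2N}$. We have $\frac1{2\theta}\le1$ and $\frac1{2\theta}-\frac12\ge\frac{1-\theta}2$, so (5.2) yields $U_{l+1}\le\gamma_N^{2a}(C+U_l)$. As $\gamma_N\to0$, the sequence $U_l$ is bounded, and therefore

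$$U_{l+1}\le C\gamma_{2^l}^{2a}.$$

**Step 3 (finite length).** By the Cauchy–Schwarz inequality and (5.10),

$$\sum_{i=N}^{2N-1}\|x^{i+1}-x^i\|\le\Big(\sum_{i=N}^{2N-1}\tau_i\Big)^{1/2}\Big(\sum_{i=N}^{2N-1}\tau_ir_i^2\Big)^{1/2}\le C\sqrt{U_l}\le C\gamma_{2^{l-1}}^a.$$

Summing over $l$ proves (i).

**Step 4 (the limit).** For fixed $\gamma>0$,

$$J_\gamma(\hat x)=\lim_iJ_\gamma(x^i)\le\lim_iW_i=v(0+).$$

So $J(\hat x)\le v(0+)$, and (ii) follows from Lemma 5.2.

Along the indices $k=k_l$ we have $r_k=O(k^{-1/2})$ by (5.11). Hence $\Gamma_kr_k\to0$ and $g(x^{k+1},\gamma_k)\to0$. Under either hypothesis in (iii), $v$ is bounded near $0$, so $\gamma v'(\gamma)\to0$ by (S1). Lemmas 4.1 (iii) and 4.3 give

$$\tfrac12\gamma_k\|y_{\gamma_k}(x^{k+1})\|^2\le\gamma_k|v'(\gamma_k)|+2\gamma_k^ar_k\to0.$$

With (5.5), this proves (iii).

If $\mathcal Y$ is bounded, then $F$ is bounded on $\mathcal X$. Since $H$ has a closed graph, any cluster point $\hat y$ of $y^{k_l+1}$ satisfies $0\in H(\hat x,\hat y)$. By concavity, $\hat y$ attains the supremum that defines $F(\hat x)$. The inequality in (iv) now follows from $J\ge G+K(\cdot,\hat y)-F^*(\hat y)$ and $-K_x(\hat x,\hat y)\in\partial G(\hat x)$. ∎

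## 6 Limit points in the applications

**Corollary 6.1 (counting functionals).** *Let $K$ and $F^*$ be given by (2.1). Let $G=G_0+\delta_{\mathcal X}$, where $G_0$ is finite, convex, and semialgebraic, and $\mathcal X$ is a polytope. Under (5.1), $x^i$ converges from every starting point to a local minimizer of $G+F$.*

*Proof.* Let $\mathcal C$ be the polyhedron defined by those conditions in the list that $\hat x$ satisfies. Follow the subsequence of Theorem 5.3 (iii).

The gradient of a Huber term tends to zero if its condition is violated at $\hat x$ or is a strict inequality there. The gradients of the other terms lie in the normal cone $N_{\mathcal C}(\hat x)$. Moreover, $N_{\mathcal X}(x)\subset N_{\mathcal X}(\hat x)$ for $x$ near $\hat x$. Since sums of polyhedral cones are closed,

$$0\in\partial G_0(\hat x)+N_{\mathcal X}(\hat x)+N_{\mathcal C}(\hat x).$$

Thus $\hat x$ minimizes $G$ on $\mathcal C$. Conditions violated at $\hat x$ remain violated nearby. So near $\hat x$ we have $F\ge F(\hat x)$ on $\mathcal C$ and $F\ge F(\hat x)+1$ off $\mathcal C$. Continuity of $G_0$ finishes the proof. ∎

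For the games of Section 2.2, Theorem 5.3 (iv) gives convergence to a stationary point of the Nikaido–Isoda merit function $F$ on $\mathcal X$. The inclusion $0\in H(\hat x,\hat y)$ implies $\langle K_x(\hat x,\hat y)+K_y(\hat x,\hat y),\hat x-\hat y\rangle\le0$. If $\langle K_x(x,y)+K_y(x,y),x-y\rangle>0$ whenever $x\ne y$ (compare [14]), then $\hat x=\hat y$ is a Nash equilibrium.

For general $F$, let $\partial_rF(\hat x)$ be the convex hull of all proximal subgradients of $F$ at points of the ball $\mathbb B(\hat x,r)$.

**Corollary 6.2 (lower semicontinuous functions).** *Let $F$, $K$, and $F^*$ be as in Section 2.3. Under (5.1), $x^i$ converges from every starting point to some $\hat x$ with*

$$0\in\operatorname{cl}\big[\partial G(\mathbb B(\hat x,r))+\partial_rF(\hat x)\big]\qquad\text{for all }r>0.$$

*If $F$ is Lipschitz near $\hat x$, then $0\in\partial G(\hat x)+\partial_CF(\hat x)$, where $\partial_C$ is the Clarke subdifferential.*

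*Proof.* Follow the subsequence of Theorem 5.3 (iii), and write $x=x^{i+1}$, $\gamma=\gamma_i$, and $y=(p,t)=y_\gamma(x)$. Then $K_y(x,y)-\gamma y\in\partial F^*(y)$. This subdifferential is the convex hull of the vectors $(c,-\frac12\|c\|^2)$ over the maximizers $c$ in (2.2) [15, Theorem D.4.4.2]. So there are maximizers $c_k$ and convex weights $\lambda_k$ with

$$\sum\lambda_kc_k=x-\gamma p,\qquad\sum\lambda_k\|c_k-x\|^2=2\gamma(t+\langle p,x\rangle).$$

Fix a small $r>0$. The points $c_k$ outside $\mathbb B(\hat x,r)$ have total weight $O(\gamma\|y\|)$. For the others, $\xi_k:=p-tc_k$ is a proximal subgradient of $F$ at $c_k$. All $\xi_k$ have norm $O(\|y\|)$, and $\sum\lambda_k\xi_k=\nabla F_\gamma(x)+\gamma tp$. Dropping the outer points and renormalizing the weights gives

$$\operatorname{dist}\big(\nabla F_\gamma(x),\partial_rF(\hat x)\big)=O(\gamma\|y\|^2)\to0.$$

Since $g(x,\gamma)\to0$, the first claim follows. In the Lipschitz case, the vectors $\nabla F_\gamma(x)$ are bounded. Each of their cluster points lies in $-\partial G(\hat x)$ and in $\bigcap_r\operatorname{cl}\partial_rF(\hat x)=\partial_CF(\hat x)$. ∎

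## 7 The $\ell^0$ functional without regularization

We now drop Assumption 3.1 and take $\gamma_i\equiv0$. Let $A\in\mathbb R^{m\times n}$ have rows $a_k$, and let

$$K(x,y)=\sum_{k=1}^m\rho(y_k\langle a_k,x\rangle),\qquad F^*=0,$$

so that $F=\|A\,\cdot\|_0$. For the discrete gradient $A$, this is the anisotropic Potts coupling of [9].

**Theorem 7.1.** *Let $G:\mathbb R^n\to\mathbb R$ be strongly convex with Lipschitz gradient, and let $A$ be arbitrary. For every starting point $(x^0,y^0)$ and every $\kappa>0$, there is $\sigma_0>0$ with the following property. If*

$$\gamma_i\equiv0,\qquad\omega=1,\qquad\tau_{i+1}=\frac{\tau_i}{1+\kappa\tau_i},\qquad0<\tau_0\le\sigma\le\sigma_0,$$

*then $x^i$ converges to a strict local minimizer $\hat x$ of $G+\|A\,\cdot\|_0$. Moreover, $\|x^i-\hat x\|=O(i^{-\beta})$ for some $\beta>0$.*

The notation of this section is independent of that in Sections 4–6. Omitting the index $i$ and multiplying vectors componentwise, we put

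$$z=Ax^i,\quad\bar z=A\bar x^{i+1},\quad w=1-zy^i,\quad\bar w=1-\bar zy^i,\quad p=2y^iw.$$

The algorithm then reads

$$x^{i+1}=x^i-\tau_i\big(\nabla G(x^{i+1})+A^Tp\big),\qquad y^{i+1}=y^i+2\sigma\bar z\bar w.\tag{7.1}$$

We further set

$$E_i:=\frac{\tau_i\|y^i\|^2}{2\sigma},\qquad Z_i:=1+\|w\|^2,\qquad\eta_i:=\tau_i+\sigma E_i.$$

The first lemma expresses the conservation law $\langle x,K_x\rangle=\langle y,K_y\rangle$.

**Lemma 7.2.** *If $\sigma_0$ is small, there are constants $R$, $\bar E$, $C$, $C_1$, independent of $\sigma$ and $\tau_0$, such that $\|x^i\|\le R$ and $E_i\le\bar E$ for all $i$. Moreover, $8\sigma z_k^2\le1$, $8\sigma\bar z_k^2\le1$, and*

$$\|x^{i+1}-x^i\|^2\le C\tau_i\eta_iZ_i,\qquad\|x^{i+1}-x^i\|\le C\eta_i,\qquad E_i\le2E_{i+1}+C\tau_i,\tag{7.2}$$

$$(1+\kappa\tau_i)E_{i+1}\le E_i+\tau_i\big(2m-\tfrac12Z_i\big).\tag{7.3}$$

*For every $c\in\mathbb R^n$ with $\|c\|\le R$,*

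$$\begin{aligned}\tfrac12\|x^{i+1}-c\|^2+(1+\kappa\tau_i)E_{i+1}&\le\tfrac12\|x^i-c\|^2+E_i\\&\quad+\tau_i\big[\langle c-x^i,\nabla G(x^i)\rangle+\langle Ac,p\rangle+2\sigma\|zw\|^2+C_1\eta_iZ_i\big].\end{aligned}\tag{7.4}$$

*Proof.* Choose $R_0\ge\|x^0\|$ such that $\langle x,\nabla G(x)\rangle\ge2m$ for $\|x\|\ge R_0$. Put $\bar E:=\max\{\frac12\|y^0\|^2,2m/\kappa\}$ and $R^2:=(R_0+1)^2+4\bar E$. We prove the estimates at index $i$ assuming that

$$E_i\le\bar E\qquad\text{and}\qquad\|x^i\|^2+4E_i\le R^2,$$

and then verify these two bounds at $i+1$. They hold at $i=0$.

Note that $\eta_i=\tau_i(1+\frac12\|y^i\|^2)\le\sigma(1+\bar E)$. Non-expansiveness of the proximal map gives

$$\|x^{i+1}-x^i\|\le\tau_i\|\nabla G(x^i)+A^Tp\|\le C\tau_i(1+\|y^i\|)\sqrt{Z_i}.$$

Since $\sqrt{Z_i}\le C(1+\|y^i\|)$, this yields the first two bounds in (7.2), as well as

$$\|\bar w-w\|\le C\eta_i\sqrt{Z_i},\qquad\tau_iZ_i\le C\eta_i.$$

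For small $\sigma_0$, the bounds on $z$ and $\bar z$ follow. Using $\bar zy^i=1-\bar w$ and $\langle z,p\rangle=2\sum_kw_k(1-w_k)$, we obtain from (7.1) that

$$\begin{aligned}(1+\kappa\tau_i)E_{i+1}&=E_i+\tau_i\sum_k\big(2\bar w_k(1-\bar w_k)+2\sigma\bar z_k^2\bar w_k^2\big)\\&=E_i+\tau_i\big[\langle z,p\rangle+2\sigma\|zw\|^2+O(\eta_iZ_i)\big].\end{aligned}\tag{7.5}$$

The bracket is at most $\sum_k(2w_k-\frac74w_k^2)+\frac14Z_i\le2m-\frac12Z_i$. This proves (7.3) and $E_{i+1}\le\bar E$. The bracket is also at least $-CZ_i$. Together with $\tau_iZ_i\le C\tau_i+C\sigma E_i$, this gives the last bound in (7.2).

To obtain (7.4), expand $\frac12\|x^{i+1}-c\|^2$ around $x^i$ using (7.1) and (7.2), and add (7.5). The terms $\langle z,p\rangle$ cancel.

For small $\sigma_0$, the last two terms in the bracket of (7.4) total at most $\frac12Z_i$. Adding (7.3) to (7.4) with $c=0$ thus shows that $\|x^i\|^2+4E_i$ does not increase if $\|x^i\|\ge R_0$. Otherwise $\|x^{i+1}\|\le R_0+1$. In both cases the induction closes. ∎

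From now on, constants denoted by $C$ may depend on $\sigma$ and $\tau_0$. We work on blocks $I=\{N,\dots,2N-1\}$, where $N=2^l$ is large. Since $\tau_i^{-1}=\tau_0^{-1}+\kappa i$, and by (7.3),

$$\kappa\sum_I\tau_i\to\log2,\qquad\sum_I\tau_iZ_i\le C.\tag{7.6}$$

Next we show that $w_k$ is rarely of moderate size unless $z_k$ is small.

**Lemma 7.3.** *For each $k$, we have $\sum_I\tau_i|z_k|^3|w_k|\,\mathbf 1_{\{|w_k|\le8\}}\le CN^{-1/2}$.*

*Proof.* For $s,t\in\mathbb R$ and $\chi(r):=\min\{r,8(9-r)\}_+$, define

$$\varphi(t,s):=|t|\min\{|1-ts|,9\},\qquad f(t,s):=|t|^3\chi(|1-ts|).$$

Both functions are Lipschitz in $t$ on bounded intervals, uniformly in $s$, because $|ts|\le10$ wherever $|1-ts|\le9$. The identity $1-\bar z_ky_k^{i+1}=(1-2\sigma\bar z_k^2)\bar w_k$ gives

$$\varphi(\bar z_k,y_k^{i+1})\le\varphi(\bar z_k,y_k^i)-2\sigma f(\bar z_k,y_k^i).$$

With $\varphi_i:=\varphi(\langle a_k,x^i\rangle,y_k^i)$, which is bounded, it follows that

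$$2\sigma f(z_k,y_k^i)\le\varphi_i-\varphi_{i+1}+C\|x^{i+1}-x^i\|.$$

By (7.2), (7.6), and the Cauchy–Schwarz inequality, $\sum_I\|x^{i+1}-x^i\|\le C\sqrt N$. Sum over $I$ and use $\tau_i\le C/N$. ∎

The forces $p_k$ may be unbounded near the hyperplanes $a_k^\perp$. We construct a map that is insensitive to them. Let $\mathcal V$ be the finite family of all intersections of these hyperplanes, including $\mathbb R^n$, and let $P_V$ be the orthogonal projection onto $V\in\mathcal V$. Choose $h\in(0,1]$ such that $\|a_k\|\le1/h$, and such that $\|P_Va_k\|\ge h$ whenever $P_Va_k\ne0$. With $\lambda:=h^4/8$, define

$$\psi_\varepsilon(x):=\tfrac12\min_{V\in\mathcal V}\big(\|x-P_Vx\|^2-\varepsilon^2\lambda^{\dim V}\big)\in[-\varepsilon^2/2,0].\tag{7.7}$$

**Lemma 7.4.** *There are $c_0,C>0$ such that the following hold for all $\varepsilon\in(0,1]$.*

*(i) Let $V$ attain the minimum in (7.7), and let $c=P_Vx$. Then $\|x-c\|\le\varepsilon$. For each $k$, either $\langle a_k,c\rangle=0$, or*
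$$|\langle a_k,x\rangle|\ge c_0\varepsilon\qquad\text{and}\qquad\langle a_k,c\rangle/\langle a_k,x\rangle\in[\tfrac23,2].$$

*(ii) There is a smooth map $\Pi_\varepsilon$ with $\|\Pi_\varepsilon(x)-x\|\le\varepsilon$ whose derivative $M(x)$ is symmetric and $(C/\varepsilon)$-Lipschitz, with $0\le M(x)\le CI$. If $|\langle a_k,x\rangle|<c_0\varepsilon/2$, then $M(x)a_k=0$. For all $x$ and $\xi$, there is $V\in\mathcal V$ with $\operatorname{dist}(x,V)\le2\varepsilon$ and $\|P_V\xi\|^2\le\langle M(x)\xi,\xi\rangle$.*

*Proof.* Let $d=\dim V$. Comparison with $\mathbb R^n$ gives $\|x-c\|^2\le\varepsilon^2\lambda^d$. If $P_Va_k=0$, then $\langle a_k,c\rangle=0$. Otherwise, comparison with $V\cap a_k^\perp$ gives

$$\langle a_k,c\rangle^2\ge\|P_Va_k\|^2\varepsilon^2(\lambda^{d-1}-\lambda^d)\ge\tfrac12h^2\varepsilon^2\lambda^{d-1}\ge4\langle a_k,x-c\rangle^2.$$

This proves (i) with $c_0=h\lambda^{n/2}/3$.

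The function $\Phi:=\frac12\|\cdot\|^2-\psi_\varepsilon$ is the maximum of the convex quadratics $\frac12\|P_V\cdot\|^2+\frac12\varepsilon^2\lambda^{\dim V}$. For almost every $x$ the maximizing subspace $V(x)$ is unique, and then $\nabla\Phi(x)=P_{V(x)}x$. Let $\Pi_\varepsilon$ be the convolution of $\nabla\Phi$ with a standard even mollifier of radius $hc_0\varepsilon/4$. The bounds on $\Pi_\varepsilon$ and $M$ follow from convexity and $\|\nabla\Phi(x)-x\|\le\varepsilon$.

By (i), $\langle a_k,\Pi_\varepsilon\rangle$ vanishes on the open slab $|\langle a_k,x\rangle|<c_0\varepsilon/2$. Since $M$ is symmetric, $Ma_k=0$ there.

Finally, the distributional Hessian of the convex function $\Phi$ dominates its absolutely continuous part $P_{V(\cdot)}$. So $M(x)$ dominates an average of the projections $P_{V(x')}$ with $\|x'-x\|\le\varepsilon$. This gives the last claim. ∎

*Proof of Theorem 7.1.*

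**Step 1 (decay of the dual energy).** On the block $I$ take $\varepsilon=N^{-1/8}$. Apply (7.4) with the point $c$ that Lemma 7.4 (i) assigns to $x^i$. The $k$th contribution to $\langle Ac,p\rangle+2\sigma\|zw\|^2$ is estimated as follows.

- If $\langle a_k,c\rangle=0$, then $|z_k|\le\varepsilon/h$, and the contribution is at most $C\varepsilon^2w_k^2$.
- Otherwise, since $z_kp_k=2w_k(1-w_k)$, it is at most
$$4|w_k|-\tfrac43w_k^2+\tfrac14w_k^2\le-\tfrac12w_k^2+4(c_0\varepsilon)^{-3}|z_k|^3|w_k|\,\mathbf 1_{\{|w_k|\le8\}}.$$

The term $C_1\tau_i\eta_iZ_i$ contains $C_1\sigma\tau_iE_iZ_i$. By (7.3), $\tau_iZ_i\le2(E_i-E_{i+1})+4m\tau_i$. With the last bound in (7.2), this gives

$$\tau_iE_iZ_i\le C\tau_i^2Z_i+2(E_i^2-E_{i+1}^2)+8m\tau_iE_{i+1}.$$

Choose $\sigma_0$ so small that also $8mC_1\sigma_0\le\kappa/2$ and $2C_1\sigma_0\bar E\le1$. Then $\tilde E_i:=E_i+2C_1\sigma E_i^2$ lies between $E_i$ and $2E_i$. Let $B_i:=\tilde E_i+\psi_\varepsilon(x^i)+\varepsilon^2/2$, so that $\tilde E_i\le B_i\le\tilde E_i+\varepsilon^2/2$. Collecting terms,

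$$\big(1+\tfrac\kappa4\tau_i\big)B_{i+1}+\frac{\tau_i}2\sum_{k:\,|z_k|>\varepsilon/h}w_k^2\le B_i+e_i,$$

with $e_i\ge0$. By (7.6) and Lemma 7.3,

$$\sum_Ie_i\le C\big(\varepsilon+N^{-1}+\varepsilon^{-3}N^{-1/2}\big)\le CN^{-1/8}.$$

Since $\prod_I(1+\frac\kappa4\tau_i)\to2^{1/4}$, we get $\tilde E_{2N}\le2^{-1/5}\tilde E_N+CN^{-1/8}$ for large $N$. Hence $\tilde E_N=O(N^{-1/8})$. Summing the inequality for $B_i$ once more,

$$\max_I\eta_i\le CN^{-1/8},\qquad\sum_I\tau_i\sum_{k:\,|z_k|>\varepsilon/h}w_k^2\le CN^{-1/8}.\tag{7.8}$$

**Step 2 (a perturbed gradient method).** Take the coarser scale $\delta=N^{-1/32}$. For $N\le i\le2N$, let

$$\tilde x^i:=\Pi_\delta(x^i),\qquad M_i:=D\Pi_\delta(x^i),\qquad\xi_i:=\nabla G(\tilde x^i).$$

Only indices $k$ with $|z_k|\ge c_0\delta/2$ contribute to $M_iA^Tp$. For large $N$, these satisfy $|z_k|>\varepsilon/h$ and

$$|p_k|=\frac{2|w_k||1-w_k|}{|z_k|}\le\frac C\delta\big(|w_k|+w_k^2\big).$$

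By (7.8) and the Cauchy–Schwarz inequality, $\sum_I\tau_i\|M_iA^Tp\|\le CN^{-1/16}/\delta=C\delta$.

By (7.2), (7.6), and (7.8), the Taylor remainders of $\Pi_\delta$ sum to at most $C\delta^{-1}\sum_I\|x^{i+1}-x^i\|^2\le C\delta$. Likewise, $\|\nabla G(x^{i+1})-\xi_i\|\le C\delta$. So (7.1) becomes

$$\tilde x^{i+1}=\tilde x^i-\tau_iM_i\xi_i+\tilde e_i,\qquad\sum_I\|\tilde e_i\|\le C\delta.\tag{7.9}$$

In particular,

$$G(\tilde x^{i+1})\le G(\tilde x^i)-\tau_i\langle M_i\xi_i,\xi_i\rangle+C(\tau_i^2+\|\tilde e_i\|).\tag{7.10}$$

**Step 3 (convergence).** Summing (7.10) gives

$$S_N:=\sum_I\tau_i\langle M_i\xi_i,\xi_i\rangle\le G(x^N)-G(x^{2N})+CN^{-1/32}.\tag{7.11}$$

The right-hand sides have bounded partial sums over $N=2^l$, so $S_N\to0$. By (7.9), the set $\{x^i:N\le i\le2N\}$ has diameter at most $C(\sqrt{S_N}+\delta)$.

Some $i\in I$ satisfies $\langle M_i\xi_i,\xi_i\rangle\le CS_N$. Lemma 7.4 (ii) provides $V\in\mathcal V$ with $\operatorname{dist}(x^i,V)\le2\delta$ and $\|P_V\xi_i\|^2\le CS_N$. Let $x_V$ be the minimizer of $G$ on $V$. Strong convexity, applied at $P_Vx^i$, gives

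$$\|x^i-x_V\|\le C(\sqrt{S_N}+\delta),\qquad G(\tilde x^i)-G(x_V)\le C(S_N+\delta).\tag{7.12}$$

So each block lies within $o(1)$ of one of the finitely many points $x_V$. Consecutive blocks share the iterate $x^{2N}$. Hence this point is eventually a fixed $\hat x$, and $x^i\to\hat x$.

The intersection $V'$ of all hyperplanes $a_k^\perp$ through $\hat x$ is contained in $V$. So $\hat x$ is the unique minimizer of $G$ on $V'$. Near $\hat x$, the function $\|A\,\cdot\|_0$ is constant on $V'$ and larger by at least $1$ off $V'$. Thus $\hat x$ is a strict local minimizer.

**Step 4 (rate).** Let $q_N:=G(x^N)-G(\hat x)+C_2N^{-1/32}$. For large $C_2$, (7.11) and $q_N\to0$ give $0\le q_{2N}\le q_N-S_N$. By (7.10) and (7.12),

$$q_{2N}\le C(S_N+\delta)\le C(q_N-q_{2N})+CN^{-1/32}.$$

Therefore $q_{2^l}$, and with it $S_{2^l}$, decays geometrically in $l$. The rate follows from (7.12) and the bound on the diameter. ∎

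## 8 Conclusion

In finite dimensions, generalized conjugation gives a globally convergent method without the three-point condition and without a starting point near a solution. A slowly vanishing Huber term suffices for all semialgebraic problems satisfying Assumption 3.1. For $\ell^0$ penalties of linear measurements, the unmodified accelerated method suffices.

These results establish convergence, not global optimality. The Potts functional has many local minimizers, and Theorem 5.3 (ii) is our only guarantee on the value reached. The exponents in the rates are not explicit. We have not settled whether regularization can be omitted for the isotropic Potts coupling of [9].
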